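# Scale-Invariant Sparse PCA under Unknown Measurement Error on High Dimensional Meta-elliptical Data with a Nondegenerate Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We study principal component analysis (PCA) when unknown increasing transformations of the variables equal an elliptical vector plus an independent vector of measurement errors. The generator and the error distribution are unknown, and there are no replicates. If the elliptical vector is Gaussian, neither its correlation matrix nor its leading eigenvector is identifiable. We show that in high dimensions this obstruction disappears once the normalized radius stays away from a constant. A polynomial-time estimator based on ranks then recovers the latent correlation matrix with entrywise error of order $\sqrt{\log d/n}+\sqrt{\omega}$, where $\omega$ bounds the average dependence among the $d$ coordinates. The errors need no moments, smoothness or symmetry; each must have nine tenths of its mass in a fixed bounded interval. The constants and the tuning depend on this interval and on a compact class of radial laws. For Gaussian scale mixtures with $\omega\lesssim\log d/n$, the rate cannot be improved even when the errors are absent. Bounds for sparse eigenvectors follow.

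**Keywords:** High dimensional statistics; Measurement error; Principal component analysis; Elliptical copula; Rank statistics

## 1 Introduction

Sparse PCA seeks a few variables that carry the dominant correlation of a random vector $\boldsymbol X\in\mathbb R^d$, using a sample whose size $n$ may be far below $d$. Its answer depends on the scale on which each variable is recorded. Han and Liu (2014) removed this dependence by assuming that $(f_1(X_1),\dots,f_d(X_d))^T$ is elliptical for some unknown increasing functions $f_j$. With Kendall's tau they estimated the latent correlation matrix $\boldsymbol\Sigma$ at the entrywise rate $\sqrt{\log d/n}$, and an $s$-sparse leading eigenvector at the rate $s\sqrt{\log d/n}$. Sharper spectral bounds were found by Wegkamp and Zhao (2016), Han and Liu (2017), and Barber and Kolar (2018).

This theory treats each variable as an exact, though distorted, reading of its latent coordinate. Han and Liu (2014) named noisier data as a direction for future work. We consider the model

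$$f_j(X_j)=Z_j+e_j,\qquad j=1,\dots,d, \tag{1.1}$$

where $\boldsymbol Z$ is elliptical and $\boldsymbol e$ is measurement error. Three difficulties arise: (i) errors attenuate rank correlations by amounts that differ between variables, and so they change the eigenvectors; (ii) deconvolution needs the error law and moment corrections need the scale on which the error is additive, while here both are unknown; (iii) for Gaussian $\boldsymbol Z$, a noisy strong correlation can look exactly like a clean weak one.

Correcting for attenuation is a problem that goes back to Spearman (1904). On a known scale, two lines of work avoid repeated measurements. One uses non-Gaussianity or nonlinearity (Reiersøl, 1950; Schennach and Hu, 2013). The other uses changes of variance across observations (Sentana and Fiorentini, 2001; Rigobon, 2003). For rank correlations, Kitagawa et al. (2018) give corrections based on a small-error approximation. Contamination bounds for Kendall's tau, such as those of Loh and Tan (2018), contain a bias that does not decrease with $n$.

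We show that $\boldsymbol\Sigma$ can be estimated in (1.1) at the error-free rate, although the $f_j$, the generator and the law of $\boldsymbol e$ are all unknown. We require that the errors be bounded in probability, that the normalized radius of $\boldsymbol Z$ not concentrate at a point, and that the average dependence $\omega$ among coordinates be $O(\log d/n)$. For larger $\omega$ the error is of order $\sqrt\omega$. Among Gaussian scale mixtures this gives a dichotomy: as $\omega$ and $\log d/n$ tend to zero, consistent estimation is possible exactly when $\boldsymbol Z$ is not Gaussian.

The method uses the radius, which Kendall's tau is designed to ignore. An observation with a large radius behaves like one with a small radius plus an extra Gaussian vector with correlation matrix $\boldsymbol\Sigma$, and the error law is the same for both. In high dimensions the ranks reveal which observations have which radius. Comparing two radii then yields a convex program for each $f_j$ and a monotone equation for each $\Sigma_{jk}$. The error law is never estimated.

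Section 2 defines the distributions and Section 3 gives the method. Section 4 states the results, and Section 5 compares them with related work. Technical proofs are in the Appendix.

## 2 Meta-elliptical Distributions with Measurement Error

For a matrix, $\|\cdot\|_{\max}$ and $\|\cdot\|_1$ denote the largest absolute entry and the sum of absolute entries, and $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm. The eigenvalues of $\boldsymbol\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\boldsymbol\theta_1$ is a unit leading eigenvector. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\Phi_\rho$ for the standard bivariate normal distribution function with correlation $\rho$.

For a signed measure $\nu$ on $\mathbb R^d$, the marginal distribution functions are $\nu_j$ and $\nu_{jk}$. A *$(j,k)$-quadrant* is a set $\{\boldsymbol x:x_j\in I,\ x_k\in I'\}$, where $I$ and $I'$ are open or closed lower half-lines, possibly all of $\mathbb R$. We let $\|\nu\|_{jk}$ be the supremum of $|\nu(Q)|$ over these quadrants.

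### 2.1 The Distribution Family

**Definition 2.1.** Let $\boldsymbol\Sigma=\mathbf A\mathbf A^T$ be a correlation matrix of rank $q$, with $\mathbf A\in\mathbb R^{d\times q}$. Let $\boldsymbol U$ be uniform on the unit sphere of $\mathbb R^q$, let $T>0$ be a random variable, and let $\boldsymbol e\in\mathbb R^d$ be a random vector, the three being independent. Put $\boldsymbol Z=\sqrt{qT}\,\mathbf A\boldsymbol U$. We call $\boldsymbol X$ *meta-elliptical with measurement error* if (1.1) holds for strictly increasing $f_1,\dots,f_d$. We refer to $T$ as the *radius*.

For $\boldsymbol e=\boldsymbol 0$ this is the family of Fang et al. (2002) and Han and Liu (2014), with generating variable $\xi=\sqrt{qT}$. A *Gaussian scale mixture* is $\boldsymbol Z=\sqrt W\boldsymbol G$, where $\boldsymbol G\sim N_d(\boldsymbol 0,\boldsymbol\Sigma)$ and $W>0$ are independent. It has $T=W\chi^2_q/q$.

### 2.2 Average Dependence

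Let $\operatorname{mix}(l;j,k)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(e_l)$ and $E'\in\sigma(e_j,e_k)$. Define

$$\omega:=\max_j\frac1d\sum_{l=1}^d|\Sigma_{jl}|+\max_{j,k}\frac1d\sum_{l=1}^d\operatorname{mix}(l;j,k).$$

Always $\omega\ge1/d$. If the errors are mutually independent, then $\omega\le\sqrt{\lambda_1/d}+1/d$. If in addition $\boldsymbol\Sigma$ equals the identity outside an $s\times s$ block, then $\omega\le(s+1)/d$. Errors that are arbitrarily dependent within independent blocks of size $s$ add at most $s/d$. Thus the errors may have sparse principal components of their own, stronger than those of the signal.

## 3 Methodology

### 3.1 Statistical Model

**Definition 3.1.** Let $M\ge2$. Let $\mathcal T$ be a weakly compact set of probability laws on $(0,\infty)$ that contains no point mass. The model $\mathcal M_d(M,\mathcal T)$ consists of the distributions in Definition 2.1 for which

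$$\text{the law of }T\text{ is in }\mathcal T\qquad\text{and}\qquad\min_j\mathbb P(|e_j|\le M)\ge9/10.$$

Any single nondegenerate law is an admissible $\mathcal T$. For nondegenerate $W$, so is the set formed by the laws of $W$ and of $W\chi_q^2/q$ for $q\ge1$. The model therefore covers the multivariate $t$, Laplace and contaminated normal distributions. The bound $M$ may be large compared with the signal.

### 3.2 Method

Let $F_t$ be the law of $\sqrt t\,\boldsymbol G+\boldsymbol e$, with $\boldsymbol G\sim N_d(\boldsymbol 0,\boldsymbol\Sigma)$ independent of $\boldsymbol e$. Its low dimensional margins approximate those of $\boldsymbol Z+\boldsymbol e$ given $T=t$.

**Proposition 3.2.** *Let $0<t_L<t_H$, $\sigma=\sqrt{t_H-t_L}$, $L=F_{t_L}$ and $H=F_{t_H}$. Then*

$$H_j(y)=\int\Phi\Big(\frac{y-y'}\sigma\Big)dL_j(y'),\tag{3.1}$$

$$H_{jk}(y_1,y_2)=\int\Phi_{\Sigma_{jk}}\Big(\frac{y_1-y_1'}\sigma,\frac{y_2-y_2'}\sigma\Big)dL_{jk}(y_1',y_2').\tag{3.2}$$

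*Proof.* $H$ is the convolution of $L$ with $N_d(\boldsymbol 0,\sigma^2\boldsymbol\Sigma)$. ∎

On the observed scale, (3.1) is an equation for $f_j/\sigma$, after which (3.2) is an equation for $\Sigma_{jk}$. Neither radius has to be known.

The estimator has tuning parameters $m_0,m_1,h$ and $\delta$. Split the observations into $m_0$ *seeds*, $m_1$ *companions*, a *design sample* and an *estimation sample*. The last two each have size $N=\lfloor(n-m_0-m_1)/2\rfloor$.

**3.2.1 Measuring the Radius.** Define

$$D(\boldsymbol x;\boldsymbol x',\boldsymbol x''):=\frac1d\,\#\{j:\ x_j\text{ lies strictly between }x_j'\text{ and }x_j''\}.$$

This is the kernel of the modified band depth of López-Pintado and Romo (2009). For each seed $\boldsymbol x$, choose two distinct companions $\boldsymbol x',\boldsymbol x''$ that minimize

$$\max\{D(\boldsymbol x;\boldsymbol x',\boldsymbol x''),\ D(\boldsymbol x';\boldsymbol x,\boldsymbol x''),\ D(\boldsymbol x'';\boldsymbol x,\boldsymbol x')\}.\tag{3.3}$$

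Call $A_{\boldsymbol x}(\cdot):=D(\cdot\,;\boldsymbol x,\boldsymbol x')$ the *gauge* of that seed. Then choose the ordered pair of distinct seeds $(\boldsymbol x^L,\boldsymbol x^H)$ that minimizes $A_{\boldsymbol x^L}(\boldsymbol x^H)$.

**3.2.2 Estimating the Law at a Fixed Radius.** Do the following for each of the two chosen gauges $A$. Put

$$z(\boldsymbol x)=\frac{A(\boldsymbol x)-1/3}h,\qquad\chi(z)=(1-z^2)_+^3,\qquad\boldsymbol p(z)=\big((z/2)^m\big)_{m\ge0}.$$

Products containing $\chi(z)$ are zero for $|z|\ge1$. Let $\widehat{\mathbf K}$ be the average of $\chi(z)\boldsymbol p(z)\boldsymbol p(z)^T$ over the design sample, viewed as an operator on $\ell_2$. An *anchor* is a design observation $b$ whose value $z_b$ satisfies $|z_b|\le1/2$. For each anchor define

$$\boldsymbol\beta_b=(\widehat{\mathbf K}+\delta^2)^{-1}\boldsymbol p(z_b),\qquad w_b(z)=\chi(z)\langle\boldsymbol\beta_b,\boldsymbol p(z)\rangle.\tag{3.4}$$

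Let $\widehat F_b$ be the signed measure with mass $w_b(z(\boldsymbol x_i))/N$ at each point $\boldsymbol x_i$ of the estimation sample. These are kernel ridge weights for the kernel $(1-zz'/4)^{-1}$, so they come from a linear system of size at most $N$.

**3.2.3 Recovering the Scale and the Correlations.** Take one anchor of the gauge of $\boldsymbol x^L$ and one of the gauge of $\boldsymbol x^H$, and call their measures $\widehat L$ and $\widehat H$. Let $\widetilde L_j(x)=\min\{1,\sup_{x'\le x}\widehat L_j(x')\}$, reset to $1$ from the largest estimation value of variable $j$ onward. Define $\widetilde H_j$ in the same way. Both are distribution functions. Let $\hat g_j$ solve

$$\int\Phi\big(\hat g_j(x)-\hat g_j(x')\big)\,d\widetilde L_j(x')+N^{-3}\hat g_j(x)=\widetilde H_j(x),\qquad x\in\mathbb R.\tag{3.5}$$

On the atoms of $\widetilde L_j$, this is the first-order condition for minimizing the strongly convex function

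$$\frac12\iint\Psi\big(g(x)-g(x')\big)\,d\widetilde L_j\,d\widetilde L_j+\int\Big\{\frac{g^2}{2N^3}-\Big(\widetilde H_j-\frac12\Big)g\Big\}d\widetilde L_j,\qquad\Psi(v)=\int_0^v\Big(\Phi-\frac12\Big).$$

At other points it is a strictly monotone scalar equation. Hence $\hat g_j$ exists, is unique and is nondecreasing. Equation (3.5) fits the paired comparison model of Thurstone (1927): the players are the observations of low radius, and their winning rates are their ranks among those of high radius.

Let $\hat x_j(u)=\inf\{x:\widetilde H_j(x)\ge u\}$ and $J=[1/5,4/5]^2$. For $j\ne k$ define the finite sums

$$\widehat\Lambda=\int_J\widehat H_{jk}\big(\hat x_j(u),\hat x_k(v)\big)\,du\,dv,$$

$$\widehat\Gamma(\rho)=\int_J\int\Phi_\rho\big(\hat g_j(\hat x_j(u))-\hat g_j(x_j),\ \hat g_k(\hat x_k(v))-\hat g_k(x_k)\big)\,d\widehat L(\boldsymbol x)\,du\,dv.$$

Let $\hat\rho_{jk}$ be the smallest minimizer of $|\widehat\Gamma(\rho)-\widehat\Lambda|$ over the multiples of $1/N$ in $[-1,1]$.

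**Definition 3.3.** The matrix $\widehat{\boldsymbol\Sigma}$ has unit diagonal, and $\widehat\Sigma_{jk}$ is the average of $\hat\rho_{jk}$ over all such pairs of anchors. If a gauge has no anchor, $\widehat{\boldsymbol\Sigma}$ is the identity.

Every step uses only comparisons between values of the same variable, so $\widehat{\boldsymbol\Sigma}$ is a function of the ranks. The convex programs are smooth, with condition number polynomial in $N$ in $L^2(\widetilde L_j)$. The total cost is polynomial in $n$ and $d$.

### 3.3 Estimating the Leading Eigenvector

We use the semidefinite program of d'Aspremont et al. (2007) and Vu et al. (2013). For a penalty $\vartheta>0$, let

$$\widehat{\boldsymbol\Pi}\in\arg\max\big\{\langle\widehat{\boldsymbol\Sigma},\boldsymbol\Pi\rangle-\vartheta\|\boldsymbol\Pi\|_1:\ \boldsymbol\Pi\succeq0,\ \operatorname{Tr}\boldsymbol\Pi=1\big\},$$

and let $\hat{\boldsymbol\theta}_1$ be a unit leading eigenvector of $\widehat{\boldsymbol\Pi}$.

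## 4 Theoretical Properties

### 4.1 Latent Correlation Matrix Estimation

Our main result is the following.

**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and $M,\mathcal T$ as in Definition 3.1. There are $m_0,m_1,h$ and $C$, depending only on $(\alpha,M,\mathcal T)$, with the following property. Let $d\ge2$, and draw $n\ge m_0+m_1+2$ independent observations from a distribution in $\mathcal M_d(M,\mathcal T)$. If $\delta^2\ge\max\{\log d/n,\ \omega\}$, then with probability at least $1-\alpha$,*

$$\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}\le C\delta.$$

*Proof.* The gauges locate two separated ranges of radii (Lemma A.3). The measures $\widehat F_b$ have average error $O(\delta)$ (Lemma A.4). Section 3.2.3 magnifies that error by at most a constant (Lemmas A.5 and A.6). Appendix A.6 combines these steps. ∎

The choice of $\delta$ needs an upper bound on $\omega$. When $\omega\le\log d/n$, the choice $\delta=\sqrt{\log d/n}$ gives the rate that Han and Liu (2014) obtained without errors. The next theorem shows that the condition on the radius cannot be dropped and that this rate is optimal.

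**Theorem 4.2.** *(i) Let $s\ge2$ and $d\ge2s$. There are two models (1.1) with the same law of $\boldsymbol X$ and orthogonal $s$-sparse leading eigenvectors. Both have $\boldsymbol Z\sim N_d(\boldsymbol 0,\boldsymbol\Sigma)$, independent errors with $\mathbb P(|e_j|\le2)\ge9/10$, $\omega\le s/d$ and $\lambda_1-\lambda_2=(s-1)/4$. Their correlation matrices differ by $1/4$ in $\|\cdot\|_{\max}$.*

*(ii) Let $d\ge17$ and $n\ge\log d$. Consider Gaussian scale mixtures with a known law of $W$, with $\boldsymbol e=\boldsymbol 0$ and $f_j(x)=x$. For every estimator there is a $\boldsymbol\Sigma$ with $\omega\le2/d$ under which the entrywise error is at least $\frac14\sqrt{\log(d-1)/n}$ with probability at least $1/2$.*

*Proof.* See Appendix A.7. ∎

**Corollary 4.3.** *Fix $M\ge2$ and a law of $W>0$ with median one. Suppose that $\log d_n/n\to0$ and $2/d_n\le\omega_n\to0$. Consider the models (1.1) with $\boldsymbol Z=\sqrt W\boldsymbol G$, $\min_j\mathbb P(|e_j|\le M)\ge9/10$ and $\omega\le\omega_n$. An estimator of $\boldsymbol\Sigma$ that is uniformly consistent in $\|\cdot\|_{\max}$ exists if and only if $W$ is not constant.*

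*Proof.* If $W$ is not constant, apply Theorem 4.1 with $\delta^2=\max\{\log d_n/n,\omega_n\}$ and let $\alpha$ tend to zero slowly enough. If $W=1$, apply Theorem 4.2(i) with $s=2$. ∎

### 4.2 Leading Eigenvector Estimation

**Theorem 4.4.** *In the setting of Theorem 4.1, suppose that $\lambda_1>\lambda_2$ and that $\boldsymbol\theta_1$ has at most $s$ nonzero entries. Take $\vartheta=C\delta$. With probability at least $1-\alpha$,*

$$|\sin\angle(\hat{\boldsymbol\theta}_1,\boldsymbol\theta_1)|\le\frac{4\sqrt2\,C\,s\,\delta}{\lambda_1-\lambda_2}.$$

*Proof.* We follow Vu et al. (2013). Put $\boldsymbol\Pi=\boldsymbol\theta_1\boldsymbol\theta_1^T$ and $\mathbf E=\widehat{\boldsymbol\Pi}-\boldsymbol\Pi$. Since $\|\mathbf E\|_F^2\le2(1-\boldsymbol\theta_1^T\widehat{\boldsymbol\Pi}\boldsymbol\theta_1)$, on the event of Theorem 4.1 we have

$$\frac{\lambda_1-\lambda_2}2\|\mathbf E\|_F^2\le-\langle\boldsymbol\Sigma,\mathbf E\rangle\le\vartheta\big(\|\mathbf E\|_1+\|\boldsymbol\Pi\|_1-\|\widehat{\boldsymbol\Pi}\|_1\big)\le2\vartheta s\|\mathbf E\|_F.$$

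The matrix $\hat{\boldsymbol\theta}_1\hat{\boldsymbol\theta}_1^T$ is a rank-one projection nearest to $\widehat{\boldsymbol\Pi}$. Hence $\sqrt2\,|\sin\angle(\hat{\boldsymbol\theta}_1,\boldsymbol\theta_1)|\le2\|\mathbf E\|_F$. ∎

### 4.3 Estimation of the Latent Scale

Principal component scores require the $f_j$, with a unit common to all variables. Han and Liu (2014) estimated them for a known generator and proposed a heuristic for an unknown one. Here additive constants can be absorbed into $\boldsymbol e$, so we estimate differences. Let $\widehat\Delta_j(x,x')$ be the average over anchor pairs of $\hat g_j(x)-\hat g_j(x')$ truncated to $[-R,R]$, and zero if there is no anchor pair.

**Theorem 4.5.** *In the setting of Theorem 4.1, fix $K>0$. There are $R$ and $C'$, depending only on $(\alpha,M,\mathcal T,K)$, such that the following holds with probability at least $1-\alpha$. For some $\varsigma\in[1/C',C']$,*

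$$\big|\widehat\Delta_j(x,x')-\varsigma\{f_j(x)-f_j(x')\}\big|\le C'\delta$$

*for all $j$ and all $x,x'$ with $|f_j(x)|\le K$ and $|f_j(x')|\le K$.*

*Proof.* See Appendix A.6. ∎

On this range, the score with loadings $\boldsymbol v$ is therefore recovered within $C'\delta\|\boldsymbol v\|_1$, up to a shift and the unit $\varsigma$. The score still contains the measurement error of the individual observation.

## 5 Discussion

In the error-free meta-elliptical model, the generator is a nuisance. With measurement error, a nondegenerate radius is what makes the latent correlation recoverable.

Our result differs from the theory of Kendall's tau (Han and Liu, 2014, 2017; Wegkamp and Zhao, 2016) in two respects: (i) the observed vector need not have an elliptical copula; (ii) each $\widehat\Sigma_{jk}$ uses all $d$ variables, because the others measure the radius. Derumigny and Fermanian (2022) study identification and estimation of an unknown generator, in fixed dimension and without errors.

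The closest idea is identification through heteroskedasticity (Sentana and Fiorentini, 2001; Rigobon, 2003), and Corollary 4.3 parallels the theorem of Reiersøl (1950) for a linear relation. Our setting differs in three respects: (i) the scale on which the model is additive is unknown; (ii) the variance regimes are unobserved and have no time structure; (iii) no moments are assumed. Zhang et al. (2022) treat PCA with unequal noise variances on a known scale under a low-rank condition. Hu (2025) identifies multivariate measurement error models from several groups of measurements.

The results have the following limits.

- We do not know whether the term $\sqrt\omega$ is necessary, or whether (1.1) is identifiable for fixed $d$. A strong factor that loads on a fixed fraction of all variables is not covered.
- The factor $s$ in Theorem 4.4 matches Han and Liu (2014). We do not claim that it is optimal.
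- Errors added after the marginal distortion form a different model.
- The constants deteriorate as $M$ grows or as $\mathcal T$ approaches a point mass. We have not studied data-driven tuning or numerical performance.

## A Appendix

Throughout Sections A.1–A.6, $c$ and $C$ are positive constants depending only on $(\alpha,M,\mathcal T)$, and on $K$ where it occurs. The errors in Theorems 4.1 and 4.5 are bounded, so we may assume that $\delta$ is below a small constant. Then $\omega$ and $1/d$ are small, $n$ is large and $N\ge n/3$. Since the method uses only ranks, we may take $\boldsymbol X=\boldsymbol Z+\boldsymbol e$.

Let $B(t;t',t'')$ be the mean of $D(\boldsymbol Y;\boldsymbol Y',\boldsymbol Y'')$ for independent vectors with laws $F_t,F_{t'},F_{t''}$. By symmetry, $B(t;t,t)=1/3$.

### A.1 Weak Dependence

**Lemma A.1.** *Let $\boldsymbol Y$ have either the law of $\boldsymbol X$ given $T=t$ or the law $F_t$.*

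*(a) The law of any three coordinates of $\boldsymbol Y$ is within $C\omega$ in total variation of their law under $F_t$.*

*(b) Let $I,I',I_1,\dots,I_d$ be intervals and $A(\boldsymbol y)=d^{-1}\sum_l1\{y_l\in I_l\}$. Then*

$$\Big|\mathbb EA(\boldsymbol Y)-\int A\,dF_t\Big|+\operatorname{Var}A(\boldsymbol Y)+\big|\operatorname{Cov}\big(A(\boldsymbol Y),1\{Y_j\in I,Y_k\in I'\}\big)\big|\le C\omega.$$

*(c) For three independent vectors of either kind with radii $t,t',t''$,*

$$\mathbb E\{D(\boldsymbol Y;\boldsymbol Y',\boldsymbol Y'')-B(t;t',t'')\}^2\le C\omega.$$

*Proof.* (a) Any three orthonormal projections of $\sqrt q\,\boldsymbol U$ are jointly within $C/q$ in total variation of independent standard normals (Diaconis and Freedman, 1987). Also $q\ge d/\lambda_1\ge1/\omega$, because $\lambda_1$ is at most the largest absolute row sum.

(b) By the identity of Plackett (1954), the derivative of a standard multivariate normal distribution function with respect to one correlation $\rho$ lies between $0$ and $(2\pi\sqrt{1-\rho^2})^{-1}$. Scale $\Sigma_{jl}$ and $\Sigma_{kl}$ linearly to zero, treating singular matrices by continuity and intervals by inclusion–exclusion. This shows that under $F_t$, given $\boldsymbol e$, the covariance of $1\{Y_l\in I_l\}$ and $1\{Y_j\in I,Y_k\in I'\}$ is at most $C(|\Sigma_{jl}|+|\Sigma_{kl}|)$ in absolute value.

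The two conditional means are functions of $e_l$ and of $(e_j,e_k)$ with values in $[0,1]$. Their covariance is at most $4\operatorname{mix}(l;j,k)$ in absolute value. Averaging over $l$ and using (a) bounds the covariance term. The variance follows by taking $I=I_j$, $I'=\mathbb R$ and averaging over $j$. The mean follows from (a).

(c) As a function of any one argument, $D$ has the form in (b). Apply the Efron–Stein inequality to its variance and (a) to its mean. ∎

### A.2 Depth Orders the Radii

**Lemma A.2.** *Let $0<t<t'$, $t''\ge t$ and $\varrho=\min\{1,(t'-t)/(1+t)\}$. Then*

$$B(t';t,t)\le\tfrac13-c\varrho\qquad\text{and}\qquad B(t;t',t'')\ge\tfrac13+c\varrho.$$

*Proof.* It suffices to treat the contribution $B_j$ of one coordinate. Put $\sigma=\sqrt{t'-t}$. Let $y_1,y_2,y_3$ be independent draws from the $j$th margin of $F_t$, and let $V$ be their range.

This margin gives mass at least $1/2$ to $[-M-\sqrt t,M+\sqrt t]$. Cut that interval into $m=\lceil2(M+\sqrt t)/\sigma\rceil$ equal cells. By convexity, the three points fall in a common cell with probability at least $1/(8m^2)$. Thus $\mathbb P(V\le\sigma)\ge c\varrho$.

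For the first bound, add a $N(0,\sigma^2)$ variable to one of the three points. Let $v_1,v_2$ be the gaps between the ordered points. The moved point lands between the other two with probability

$$\Phi(V/\sigma)-\Phi(v_1/\sigma),\qquad\Phi(v_1/\sigma)+\Phi(v_2/\sigma)-1,\qquad\Phi(V/\sigma)-\Phi(v_2/\sigma),$$

according as it was the lowest, the middle or the highest. Averaging gives

$$B_j(t';t,t)=\tfrac13-\tfrac23\mathbb E\Phi(-V/\sigma)\le\tfrac13-c\varrho.$$

For the second bound, let $\pi_{ab}=\Phi((y_a-y_b)/\sigma)$. Then $B_j(t;t',t')=\mathbb E(\pi_{12}\pi_{31}+\pi_{13}\pi_{21})$. This is the probability that player 1 wins exactly once in a three-player tournament in which, given the $y$'s, $a$ beats $b$ independently with probability $\pi_{ab}$. One player wins exactly once in a transitive tournament, and all three do so in a cyclic one. Therefore

$$B_j(t;t',t')=\tfrac13+\tfrac23\mathbb P(\text{cycle})\ge\tfrac13+\tfrac43\Phi(-1)^3\,\mathbb P(V\le\sigma).$$

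Likewise $B_j(t;t'',t'')\ge1/3$. Finally, apply $x(1-x')+x'(1-x)\ge x(1-x)+x'(1-x')$ to the values at $y_1$ of the distribution functions with radii $t'$ and $t''$. This gives $2B_j(t;t',t'')\ge B_j(t;t',t')+B_j(t;t'',t'')$. ∎

### A.3 The Gauges

Let $Q$ be a Borel set that depends only on a pair $S$ of coordinates. Then

$$F_t(Q)=\int_{\mathbb R^2}\frac{e^{-\|\boldsymbol v\|^2/(2t)}}{2\pi t}\,\mathbb P\big(\boldsymbol\Sigma_{SS}^{1/2}\boldsymbol v+\boldsymbol e_S\in Q\big)\,d\boldsymbol v.$$

The right side is holomorphic for $\operatorname{Re}t>0$, with modulus at most $|t|/\operatorname{Re}t$. In particular, for $r>0$,

$$|F_t(Q)|\le2\quad\text{on the complex disc }|t-r|\le r/2.\tag{A.1}$$

The same holds for $a(t):=\int A\,dF_t$ when $A$ is a gauge. We call the seeds and companions together the *pilot sample*.

**Lemma A.3.** *There are constants $m_0,m_1,h,K_0$ and $\kappa\le1/(4K_0)$ such that, with probability at least $1-\alpha/2$, the pilot sample has the following properties. The radii of $\boldsymbol x^L$ and $\boldsymbol x^H$ lie in $[1/K_0,K_0]$ and satisfy $r_H-r_L\ge4\kappa$. For each of their gauges, with $r$ the radius of the seed:*

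*(a) The function $a$ is injective on the disc $|t-r|\le\kappa$. There is a map $t(z)$ into this disc, holomorphic on a neighborhood of $|z|\le4$ and real for real $z$, such that $a(t(z))=1/3+hz$.*

*(b) For a new observation, given the pilot sample,*

$$\mathbb P\big(|z(\boldsymbol X)|\le1,\ |T-r|>\kappa\big)\le C\omega,\qquad\mathbb P\big(|z(\boldsymbol X)|\le1/2\big)\ge c.$$

*Proof.* We impose six events, each of which fails with probability at most $\alpha/12$.

*Choice of constants.* The set $\mathcal T$ is compact and has no point mass. So there is $\gamma\in(0,1]$ such that two independent radii differ by more than $\gamma$ with probability at least $\gamma$, uniformly over $\mathcal T$. Choose $m_0$ to ensure the first event, that some two seeds have radii differing by more than $\gamma$. By tightness, choose $K_0\ge1$ to ensure the second, that all seeds have radii in $[1/K_0,K_0]$.

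For $r$ in this interval and all $t>0$, Lemma A.2 gives

$$\operatorname{sign}(r-t)\,\{B(t;r,r)-1/3\}\ge c_1\min\{1,|t-r|\}.\tag{A.2}$$

The total variation distance between $N(0,t)$ and $N(0,t')$ is at most $C|t-t'|/\min\{t,t'\}$. So $B$ is $C_1$-Lipschitz in each argument on $[1/(2K_0),\infty)$, uniformly in the others, and we take $C_1\ge c_1$. By (A.1) and Cauchy's estimate, $|a''|\le C_2$ on $|t-r|\le1/(4K_0)$. Set

$$\kappa=\min\Big\{\frac1{4K_0},\frac{c_1\gamma}{8C_1},\frac{c_1}{8C_2}\Big\},\qquad h=\frac{c_1\kappa}{10},\qquad\eta=\frac h8.$$

Let $\epsilon$ be a constant that is sufficiently small in terms of those above. Cut $[1/K_0,K_0]$ into finitely many cells of length at most $\epsilon$. For a small constant $\pi_0$, the third event is that no seed has its radius in a cell of probability below $\pi_0$. For a large $m_1$, the fourth is that every cell of probability at least $\pi_0$ contains the radii of two companions.

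The fifth event has two parts. First, $D$ is within $\epsilon$ of $B$ for every triple of distinct pilot observations. Second, for every seed $\boldsymbol x$ and companion $\boldsymbol x'$, with radii $r$ and $r'$,

$$\Big|\int D(\cdot\,;\boldsymbol x,\boldsymbol x')\,dF_t-B(t;r,r')\Big|\le\epsilon\quad\text{for }t\in\{r,r+\kappa\}.$$

By Lemma A.1(c) and the inequalities of Jensen and Chebyshev, this event fails with probability at most $C\omega$. The sixth event is that, for all such pairs,

$$\mathbb P\big(|D(\boldsymbol X;\boldsymbol x,\boldsymbol x')-B(T;r,r')|>\epsilon\ \big|\ \text{pilot}\big)\le C\omega.$$

It has the required probability for large $C$, by Lemma A.1(c) and Markov's inequality.

*The selected observations.* For each seed, the two companions in its cell make (3.3) at most $1/3+(2C_1+1)\epsilon$. So the selected triple has all three values of $B$ at most $1/3+(2C_1+2)\epsilon$. Apply the second bound of Lemma A.2 with $t$ and $t'$ the smallest and largest radii of this triple. Since $t\le K_0$, the three radii differ by at most $C_3\epsilon$, where $C_3$ does not depend on $\epsilon$.

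For small $\epsilon$, the fifth and sixth events therefore hold for each seed's gauge with $B(\cdot\,;r,r)$ in place of $B(\cdot\,;r,r')$ and $\eta$ in place of $\epsilon$. By the first event, (A.2) and the choice of the two seeds,

$$B(r_H;r_L,r_L)\le1/3-c_1\gamma+2\eta\le1/3-c_1\gamma/2.$$

Thus $r_H>r_L$ by (A.2), and $r_H-r_L\ge c_1\gamma/(2C_1)\ge4\kappa$.

*Part (a).* We have $|a(r)-1/3|\le\eta$ and $a(r+\kappa)-a(r)\le-c_1\kappa+2\eta$. Hence $a'(r)\le-3c_1/4$, while $|a'(t)-a'(r)|\le c_1/8$ on the disc $|t-r|\le\kappa$. It follows that $|a(t)-a(t')|\ge c_1|t-t'|/2$ there. So $a$ is injective, and its image contains the open disc of radius $c_1\kappa/2=5h$ about $a(r)$. The inverse is holomorphic. It is real on the real axis because $a(\bar t)=\overline{a(t)}$.

*Part (b).* Outside an event of probability $C\omega$, we have $|A(\boldsymbol X)-B(T;r,r)|\le\eta$. In that case $|T-r|>\kappa$ forces $|z|>1$ by (A.2), and $|T-r|\le\epsilon$ forces $|z|\le1/2$. Finally, $\mathbb P(|T-r|\le\epsilon)\ge\pi_0$. ∎

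### A.4 The Laws at Fixed Radii

Condition on a pilot sample as in Lemma A.3, and fix one of the two gauges. Write $\operatorname{ave}_b$ for the average over its anchors.

**Lemma A.4.** *With probability at least $1-\alpha/4$, there are anchors and*

$$\max_{j\ne k}\ \operatorname{ave}_b\|\widehat F_b-F_{t(z_b)}\|_{jk}\le C\delta.$$

*Proof.* Put $\tau=\delta^2$, $z=z(\boldsymbol X)$ and $\mathbf K=\mathbb E\,\chi(z)\boldsymbol p(z)\boldsymbol p(z)^T$.

*Step 1: the weights.* We use the effective dimension argument for ridge regression (Caponnetto and De Vito, 2007), together with a simple case of the singular value decay in Beckermann and Townsend (2017).

Let $\mathbf S$ be the right shift on $\ell_2$. Since $\langle\mathbf S\boldsymbol\beta,\boldsymbol p(z)\rangle=(z/2)\langle\boldsymbol\beta,\boldsymbol p(z)\rangle$, we have $\mathbf S^*\mathbf K\mathbf S\preceq\mathbf K/4$. The shift is an isometry whose range has codimension one. By interlacing, each eigenvalue of $\mathbf K$ is at most a quarter of the preceding one. The same holds for $\widehat{\mathbf K}$. Both have norm at most $4/3$, and $\tau\ge1/d$. Summing geometric series gives

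$$\operatorname{Tr}\mathbf K(\mathbf K+\tau)^{-1}\le C\log d,\qquad\operatorname{Tr}\widehat{\mathbf K}(\widehat{\mathbf K}+\tau)^{-2}\le C/\tau.\tag{A.3}$$

By independence,

$$\mathbb E\|(\mathbf K+\tau)^{-1/2}(\widehat{\mathbf K}-\mathbf K)\|_F^2\le\frac4{3N}\operatorname{Tr}\mathbf K(\mathbf K+\tau)^{-1}\le C\tau.$$

By Markov's inequality and Lemma A.3(b), with probability at least $1-\alpha/8$ this squared norm is at most $C\tau$ and there are at least $cN$ anchors. Condition on such a design sample.

For any $\boldsymbol\beta$, let $x^2=\langle\boldsymbol\beta,(\mathbf K+\tau)\boldsymbol\beta\rangle$ and $y^2=\langle\boldsymbol\beta,(\widehat{\mathbf K}+\tau)\boldsymbol\beta\rangle$. Then $x^2-y^2\le Cx\sqrt\tau\|\boldsymbol\beta\|\le Cxy$, so $\mathbf K+\tau\preceq C(\widehat{\mathbf K}+\tau)$. Also $\operatorname{ave}_b\boldsymbol p(z_b)\boldsymbol p(z_b)^T\preceq C\widehat{\mathbf K}$. Therefore

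$$\operatorname{ave}_b\boldsymbol\beta_b\boldsymbol\beta_b^T\preceq C\widehat{\mathbf K}(\widehat{\mathbf K}+\tau)^{-2}\preceq C(\mathbf K+\tau)^{-1}.\tag{A.4}$$

Taking traces and using (A.3) yields

$$\operatorname{ave}_b\|\boldsymbol\beta_b\|^2\le\frac C\tau,\qquad\operatorname{ave}_b\langle\boldsymbol\beta_b,\mathbf K\boldsymbol\beta_b\rangle\le C\log d,\qquad\operatorname{ave}_b\|(\widehat{\mathbf K}-\mathbf K)\boldsymbol\beta_b\|^2\le C\tau.\tag{A.5}$$

If $\boldsymbol\beta=\operatorname{ave}_b\,c_b\boldsymbol\beta_b$ with $|c_b|\le1$, then $\boldsymbol\beta\boldsymbol\beta^T\preceq\operatorname{ave}_b\boldsymbol\beta_b\boldsymbol\beta_b^T$. So (A.4) gives

$$\langle\boldsymbol\beta,(\mathbf K+\tau)\boldsymbol\beta\rangle\le C.\tag{A.6}$$

*Step 2: the bias.* For a quadrant $Q$, put $m_Q(z)=F_{t(z)}(Q)$. By (A.1) and Lemma A.3(a), this function is holomorphic and bounded by $2$ on $|z|\le4$. Cauchy's estimates give $m_Q=\langle\boldsymbol\gamma_Q,\boldsymbol p\rangle$ on $[-1,1]$, with $\|\boldsymbol\gamma_Q\|\le3$. We claim that, for $w=\chi\langle\boldsymbol\beta,\boldsymbol p\rangle$,

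$$\big|\mathbb E\,w(z)\{1_Q(\boldsymbol X)-m_Q(z)\}\big|\le C\omega\|\boldsymbol\beta\|.\tag{A.7}$$

The functions $w$ and $wm_Q$, extended by zero, are twice continuously differentiable. They and their first two derivatives are bounded by $C\|\boldsymbol\beta\|$. By Lemma A.3(b), the event $|T-r|>\kappa$ contributes at most $C\omega\|\boldsymbol\beta\|$ to (A.7).

Now condition on $T=t$ with $|t-r|\le\kappa$, and put $z_t=(a(t)-1/3)/h$. By Lemma A.1, each of

$$\mathbb E(z-z_t),\qquad\mathbb E(z-z_t)^2,\qquad\mathbb E(z-z_t)1_Q(\boldsymbol X),\qquad\mathbb P(\boldsymbol X\in Q)-F_t(Q)$$

is $O(\omega)$. Taylor expansion at $z_t$ shows that the conditional mean in (A.7) equals $w(z_t)F_t(Q)-(wm_Q)(z_t)+O(\omega\|\boldsymbol\beta\|)$. The first two terms cancel: either $|z_t|\ge1$ and both vanish, or $t(z_t)=t$. This proves (A.7).

By (3.4),

$$\mathbb E\,w_b(z)m_Q(z)=\langle\boldsymbol\beta_b,\mathbf K\boldsymbol\gamma_Q\rangle=m_Q(z_b)-\tau\langle\boldsymbol\beta_b,\boldsymbol\gamma_Q\rangle+\langle(\mathbf K-\widehat{\mathbf K})\boldsymbol\beta_b,\boldsymbol\gamma_Q\rangle.$$

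With (A.5), (A.7) and $\omega\le\tau$, this gives $\operatorname{ave}_b\|\mathbb E\widehat F_b-F_{t(z_b)}\|_{jk}\le C\delta$.

*Step 3: the fluctuation.* Let $V=\operatorname{ave}_b\|\widehat F_b-\mathbb E\widehat F_b\|_{jk}$. The $(j,k)$-quadrants form a Vapnik–Chervonenkis class of bounded dimension. The uniform entropy inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1) therefore gives

$$\mathbb E\|\widehat F_b-\mathbb E\widehat F_b\|_{jk}\le C\{\mathbb Ew_b(z)^2/N\}^{1/2}.$$

Since $\chi^2\le\chi$, (A.5) yields $\mathbb EV\le C\sqrt{\log d/N}$.

The variable $V$ is the supremum of a centered empirical process over the functions

$$\psi(\boldsymbol x)=\operatorname{ave}_b\,c_b\,w_b(z(\boldsymbol x))\,1_{Q_b}(\boldsymbol x),$$

where $c_b=\pm1$ and the $Q_b$ are $(j,k)$-quadrants. Rational or infinite endpoints suffice. Write $\psi(\boldsymbol x)=w^{y}(z(\boldsymbol x))$ with $y=(x_j,x_k)$. For each fixed $y$, (A.6) shows that $w^y$ is bounded by $C/\delta$, is $C/\delta$-Lipschitz, and satisfies $\mathbb Ew^y(z)^2\le C$.

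We next bound $\mathbb E\psi^2$. Let $E=\{|T-r|\le\kappa\}$. The complement of $E$ contributes at most $C\omega/\tau\le C$. On $E$, exchanging $z$ and $z_T$ in the argument of $w^y$ has mean square cost at most $C\omega/\tau\le C$, even if $y$ is random.

Given $T=t$, the law of $(X_j,X_k)$ is within $C\omega$ of the $(j,k)$ margin of $F_t$. For $|t-r|\le\kappa$, that margin is at most twice the $(j,k)$ margin of $F_{r+\kappa}$, by comparison of the normal densities in Section A.3. Hence

$$\mathbb E\psi^2\le C+C\sup_y\mathbb E\{w^y(z_T)^21_E\}\le C+C\sup_y\mathbb Ew^y(z)^2\le C.$$

Talagrand's inequality (Bousquet, 2002) states that, for a countable class with $|\psi|\le b_0$ and $\mathbb E\psi^2\le v_0$,

$$V\le2\mathbb EV+C\big(\sqrt{v_0x/N}+b_0x/N\big)$$

with probability at least $1-e^{-x}$. Take $x=3\log d$, $b_0=C/\delta$ and $v_0=C$. The right side is then at most $C\delta$. A union bound over $(j,k)$ costs $1/d\le\alpha/8$. ∎

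### A.5 Stability of the Two Equations

This section is deterministic. Let $t_L,t_H\in[1/(2K_0),2K_0]$ with $\sigma^2=t_H-t_L\ge2\kappa$, and let $L,H$ be as in Proposition 3.2. Let $\widehat L,\widehat H$ be signed measures on the $N$ estimation points, and suppose that

$$\varepsilon\ge\max\big\{\|\widehat L-L\|_{jk},\ \|\widehat H-H\|_{jk},\ 1/N\big\}.$$

Then $\widetilde L_j$ and $\widetilde H_j$ are uniformly within $2\varepsilon$ of $L_j$ and $H_j$. The densities of $L_j$ and $H_j$ are bounded above. They are bounded below on each fixed bounded interval, because $\mathbb P(|e_j|\le M)\ge9/10$.

**Lemma A.5.** *Fix $K>0$. If $\varepsilon\le c$, there is a number $\mu$ such that, for all $|y|\le K$,*

$$\int\Big|\Phi\Big(\frac y\sigma+\mu-\hat g_j(x)\Big)-\Phi\Big(\frac{y-x}\sigma\Big)\Big|\,dL_j(x)\le C\varepsilon,\tag{A.8}$$

$$|\hat g_j(y)-y/\sigma-\mu|\le C\varepsilon.\tag{A.9}$$

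*Proof.* Drop the index $j$. Let $\|\cdot\|$ be the norm of $L^2(\widetilde L)$, let $g^*(x)=x/\sigma$, and put

$$\mathcal Sg(x)=\int\Phi\big(g(x)-g(x')\big)\,d\widetilde L(x').$$

*Step 1: the residual.* With $\zeta$ standard normal, $\mathcal Sg^*(x)=\mathbb E\widetilde L(x-\sigma\zeta)$. By (3.1), this is within $2\varepsilon$ of $H(x)$ and within $4\varepsilon$ of $\widetilde H(x)$.

Define $g^\circ$ on the ordered atoms of $\widetilde L$ by starting at zero and using the increments of $g^*$ capped at $N$. Then $|g^\circ|\le N^2$ and $|\mathcal Sg^\circ-\mathcal Sg^*|\le\Phi(-N)\le1/N$. The operator $\mathcal S$ is monotone, since $\mathcal S-1/2$ is the gradient of a convex function. Thus (3.5) gives

$$N^{-3}\|\hat g-g^\circ\|\le\|\mathcal Sg^\circ+N^{-3}g^\circ-\widetilde H\|\le6\varepsilon.$$

Consequently,

$$N^{-3}\|\hat g\|\le7\varepsilon,\qquad\|\mathcal S\hat g-\mathcal Sg^*\|\le11\varepsilon.\tag{A.10}$$

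*Step 2: level sets.* Put $\phi=\hat g-g^*$ and

$$\Delta(x,x')=\Phi\big(\hat g(x)-\hat g(x')\big)-\Phi\big(g^*(x)-g^*(x')\big).$$

This function is antisymmetric and has the sign of $\phi(x)-\phi(x')$. Let $S$ be a set of the form $\{\phi\ge v\}$ or $\{\phi>v\}$. The integral of $\Delta$ over $S\times S$ vanishes, and $\Delta\ge0$ on $S\times S^c$. Hence

$$\iint_{S\times S^c}|\Delta|\,d\widetilde L\,d\widetilde L=\int_S(\mathcal S\hat g-\mathcal Sg^*)\,d\widetilde L\le11\varepsilon.\tag{A.11}$$

Let $I_-=(-K-2,-K-1]$, $I_+=(K+1,K+2]$ and $I=I_-\cup I_+$. Both intervals have $\widetilde L$-mass at least $c$. Take a median of $\phi$ under $\widetilde L$ conditioned on each interval, and order these two numbers as $\mu\le\mu'$.

Suppose that $\mu<\mu'$. The sets $I\cap\{\phi\ge\mu'\}$ and $I\cap\{\phi\le\mu\}$ each have mass at least $c$. On their product, $\Delta\ge c\min\{1,\mu'-\mu\}$. So (A.11) gives $\mu'-\mu\le C\varepsilon$.

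*Step 3: proof of (A.8).* Let $S=\{\phi\ge\mu\}$ and $|y|\le K+1$. The set $S$ has mass at least $c$ in each of $I_-$ and $I_+$. For $v\ge y/\sigma$ and $x\in I_+$, we have $\varphi(x/\sigma-v)\ge c\,\varphi(y/\sigma-v)$. The same holds for $v\le y/\sigma$ and $x\in I_-$. Therefore

$$\int_S\varphi(x/\sigma-v)\,d\widetilde L(x)\ge c\,\varphi(y/\sigma-v)\q\quad\text{for every real }v.$$

For $x\in S$ and $x'\notin S$,

$$\Delta(x,x')\ge\int_{\hat g(x')-\mu}^{g^*(x')}\varphi(x/\sigma-v)\,dv.$$

Insert these two bounds into (A.11) to obtain

$$\int\big\{\Phi(y/\sigma+\mu-\hat g)-\Phi(y/\sigma-g^*)\big\}_+\,d\widetilde L\le C\varepsilon.$$

The set $\{\phi\le\mu'\}$ also has mass at least $c$ in each of $I_-$ and $I_+$. Use (A.11) with $S=\{\phi>\mu'\}$ and exchange the roles of $S$ and $S^c$. This bounds the negative part in the same way, with $\mu'$ in place of $\mu$.

Since $\mu'-\mu\le C\varepsilon$, (A.8) holds with $\widetilde L$ in place of $L$ for all $|y|\le K+1$. As a function of $x$, its integrand has total variation at most $2$. Replacing $\widetilde L$ by $L$ therefore costs at most $C\varepsilon$.

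*Step 4: proof of (A.9).* The definition of $\mu$ gives $|\mu|\le C(1+\|\hat g\|)$, so $N^{-3}|\mu|\le C\varepsilon$ by (A.10). Consider the strictly increasing function

$$G(v)=\int\Phi(v-\hat g)\,d\widetilde L+N^{-3}v.$$

By Step 3, $G(y/\sigma+\mu)=H(y)+O(\varepsilon)$ for $|y|\le K+1$. By (3.5), $G(\hat g(y))=H(y)+O(\varepsilon)$. The density of $H$ is bounded below on $[-K-1,K+1]$. So for $|y|\le K$ and a large constant $C$,

$$G\big((y-C\varepsilon)/\sigma+\mu\big)<G(\hat g(y))<G\big((y+C\varepsilon)/\sigma+\mu\big).$$

This proves (A.9). ∎

**Lemma A.6.** *We have $|\hat\rho_{jk}-\Sigma_{jk}|\le C\varepsilon$.*

*Proof.* We may assume that $\varepsilon\le c$. Let $y_j(u)=H_j^{-1}(u)$. For $u\in[1/5,4/5]$ we have $|y_j(u)|\le M+2\sqrt{t_H}$, because $1/10+\Phi(-2)<1/5$. Also $|H_j(\hat x_j(u))-u|\le2\varepsilon$, and so $|\hat x_j(u)-y_j(u)|\le C\varepsilon$. Define

$$\Gamma(\rho)=\int_J\int\Phi_\rho\Big(\frac{y_j(u)-x_j}\sigma,\frac{y_k(v)-x_k}\sigma\Big)\,dL(\boldsymbol x)\,du\,dv.$$

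By (3.2), $|\widehat\Lambda-\Gamma(\Sigma_{jk})|\le5\varepsilon$.

Since $\hat g_j$ and $\hat g_k$ are nondecreasing, the integrand of $\widehat\Gamma$ is a mixture of indicators of $(j,k)$-quadrants, with total weight at most one. Replacing $\widehat L$ by $L$ in it therefore costs at most $\varepsilon$. Next, use the inequality

$$|\Phi_\rho(x,y)-\Phi_\rho(x',y')|\le|\Phi(x)-\Phi(x')|+|\Phi(y)-\Phi(y')|$$

and both parts of Lemma A.5 with $K=M+2\sqrt{2K_0}+1$. This gives $\sup_\rho|\widehat\Gamma(\rho)-\Gamma(\rho)|\le C\varepsilon$.

It remains to bound the slope of $\Gamma$. Let $\boldsymbol Y\sim L$, and let $(\zeta_j,\zeta_k)$ be a standard normal pair with correlation $\rho$, independent of $\boldsymbol Y$. For $l\in\{j,k\}$ put

$$V_l=Y_l+\sigma\zeta_l,\qquad\psi_l(y)=\int_{1/5}^{4/5}1\{y\le y_l(u)\}\,du.$$

Then $\Gamma(\rho)=\mathbb E\psi_j(V_j)\psi_k(V_k)$. For $|\rho|<1$, Plackett's identity and integration by parts give

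$$\Gamma'(\rho)=\sigma^2\,\mathbb E\psi_j'(V_j)\psi_k'(V_k),\qquad\psi_l'=-H_l'\,1\{1/5<H_l<4/5\}.$$

Whatever $\rho$ is, $V_l$ has distribution function $H_l$. Both indicators therefore equal one with probability at least $1/5$, and so $c\le\Gamma'\le C$.

The grid point nearest to $\Sigma_{jk}$ now has $|\widehat\Gamma-\widehat\Lambda|\le C\varepsilon$, and hence so does $\hat\rho_{jk}$. Since $\Gamma$ is continuous on $[-1,1]$,

$$c\,|\hat\rho_{jk}-\Sigma_{jk}|\le|\Gamma(\hat\rho_{jk})-\Gamma(\Sigma_{jk})|\le C\varepsilon.\qquad∎$$

### A.6 Proofs of Theorems 4.1 and 4.5

With probability at least $1-\alpha$, Lemma A.3 holds and Lemma A.4 holds for both gauges. For an anchor pair $(b,b')$, let $t_L=t(z_b)$ and $t_H=t(z_{b'})$, each computed with its own gauge. These lie within $\kappa$ of $r_L$ and $r_H$, so they meet the conditions of Section A.5. Put

$$\varepsilon^{bb'}_{jk}=\|\widehat F_b-F_{t_L}\|_{jk}+\|\widehat F_{b'}-F_{t_H}\|_{jk}+1/N.$$

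For every $j\ne k$, the average of $\varepsilon^{bb'}_{jk}$ over anchor pairs is at most $C\delta$. Averaging the bound of Lemma A.6 proves Theorem 4.1.

For Theorem 4.5, take $R=2K/\sqrt{2\kappa}$ and any $k\ne j$. The target $(x-x')/\sqrt{t_H-t_L}$ lies in $[-R,R]$ when $|x|,|x'|\le K$. The truncated difference $\hat g_j(x)-\hat g_j(x')$ is within $C\varepsilon^{bb'}_{jk}$ of this target. This follows from (A.9) if $\varepsilon^{bb'}_{jk}\le c$, and from boundedness otherwise. Average over anchor pairs, and let $\varsigma$ be the average of $(t_H-t_L)^{-1/2}$. It does not depend on $j$. ∎

### A.7 Proof of Theorem 4.2

(i) Let $\mathbf E_\rho$ be the $s\times s$ correlation matrix whose off-diagonal entries all equal $\rho$. In the first model take $\boldsymbol\Sigma=\operatorname{diag}(\mathbf E_{1/2},\mathbf E_{1/4},\mathbf I)$. On the first block let the errors be independent $N(0,1)$ and $f_j(x)=\sqrt2\,x$. Elsewhere let $e_j=0$ and $f_j(x)=x$. Then

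$$\boldsymbol X\sim N_d\big(\boldsymbol 0,\operatorname{diag}(\mathbf E_{1/4},\mathbf E_{1/4},\mathbf I)\big).$$

The second model exchanges the first two blocks and gives the same law. In each, $\lambda_1=1+(s-1)/2$, $\lambda_2=1+(s-1)/4$ and $\omega\le(s+2)/(2d)\le s/d$. The leading eigenvector is supported on the block with correlation $1/2$.

(ii) Put $\rho^2=\log(d-1)/(4n)\le1/4$. For $l=2,\dots,d$, let $\boldsymbol\Sigma^{(l)}$ equal the identity except for the value $\rho$ in positions $(1,l)$ and $(l,1)$. These matrices are $\rho$ apart in $\|\cdot\|_{\max}$.

Even if $W$ is observed, the Kullback–Leibler divergence of the $l$th sample law from the law under the identity is $-(n/2)\log(1-\rho^2)\le n\rho^2$. By Fano's inequality, every rule for identifying $l$ has maximal error probability at least

$$1-\frac{n\rho^2+\log2}{\log(d-1)}\ge\frac12.$$

An estimate with entrywise error below $\rho/2$ would identify $l$. ∎
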